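\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{ex}[lem]{Example}
\newtheorem{re}[lem]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\tS}{\widetilde S}
\newcommand{\KL}{\mathrm{KL}}

\title[Equilibrium and fixed point problems without reflexivity]
{Strong convergence for equilibrium and fixed point problems in arbitrary
Banach spaces with nonsmooth Bregman distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a Halpern-type extragradient algorithm that converges in norm to the
Bregman projection onto the set of common solutions of two equilibrium problems
and a fixed point problem. The space may be any Banach space. The kernel of the
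Bregman distance has weakly compact sublevel sets, but it need not be
differentiable, its domain may have empty interior, and it need not have a
subgradient at any solution. A variant with half-spaces needs only local uniform
convexity of the kernel, and it treats pseudomonotone bifunctions without weak
continuity and mappings without demiclosedness. The results apply to the entropy
on $L^1$. They improve a theorem of Ghadampour, Soori, Agarwal and O'Regan, whose
hypotheses force superreflexivity. An example shows that their iteration can
converge to a non-solution in our setting.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real Banach space with dual $X^*$ and pairing
$\langle\cdot,\cdot\rangle$, and let $C\subset X$ be nonempty and convex. A
bifunction $g:C\times C\to\mathbb R$ that vanishes on the diagonal defines an
equilibrium problem. As in \cite{GSAO}, we write its solution set in the Minty
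form
\begin{equation}\label{EP}
 EP(g)=\{p\in C:\ g(x,p)\le 0\ \text{ for all }x\in C\}.
\end{equation}
Let $\varphi$ be a second bifunction and let $S:C\to C$ have fixed point set
$F(S)$. We seek the point of
\[
 \Omega=F(S)\cap EP(g)\cap EP(\varphi)
\]
that is nearest to a given anchor in the Bregman distance of a convex function
$f$, called the kernel. The available operations are convex minimization
involving $g(x,\cdot)$, the resolvent of $\varphi$, and evaluation of $S$.

Reich and Sabach \cite{RS} studied Bregman resolvents of bifunctions in reflexive
spaces, and Eskandani, Raeisi and Rassias \cite{ERR} gave a Bregman extragradient
method for pseudomonotone equilibrium and fixed point problems. Ghadampour, Soori,
Agarwal and O'Regan \cite[Theorem 3.1]{GSAO} solved the problem above with an
iteration of Halpern type \cite{Hal}. They take $X$ reflexive and
$f:X\to\mathbb R$ a strongly coercive Legendre function which, on bounded sets, is
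bounded, totally convex and uniformly Fr\'echet differentiable. Their $g$ is
monotone, of Bregman--Lipschitz type and jointly weakly continuous. Their $S$ is
Bregman nonexpansive, and its asymptotic fixed points are fixed points. Such a
kernel exists only if $X$ is superreflexive (see Section 4), and entropies are
excluded even in $\mathbb R^2$.

Oyewole, Jolaoso and Aremu \cite{OJA} later gave an inertial self-adaptive Bregman
method for pseudomonotone problems. Uba \cite{Uba} treated countable families of
problems by shrinking projections in uniformly convex and uniformly smooth spaces.
His result covers the entropy on a truncated simplex, away from the boundary.
Combettes and Nguyen \cite{CN} constructed best Bregman approximations for
monotone inclusions with Legendre kernels in reflexive spaces. Beyond reflexive
spaces, there are entropic methods for linear equations, due to Burger, Resmerita
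and Benning \cite{BRB}, and for a variational inequality over measures, due to
Bayraktar, Ekren, Vy and Zhang \cite{BEVZ}. The latter select an equilibrium by a
vanishing Kullback--Leibler penalty. Pauwels \cite{Pau} showed that the usual
Fej\'er argument is limited to polyhedral domains when boundary solutions are
allowed. All the strong convergence theorems for the common solution problem that
we know use a reflexive space and a differentiable kernel.

In this paper we remove both requirements. We run one Halpern iteration for each
of the three problems and couple the iterations only through their anchors. The
proof uses weighted means in place of continuity properties of $\nabla f$, but its
conclusion concerns the iterates themselves.
\begin{itemize}
\item Theorem \ref{main} drops from \cite[Theorem 3.1]{GSAO} the reflexivity of
$X$, all differentiability of $f$, the finiteness of $f$ on $X$ and its
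boundedness on bounded sets, the weak continuity of $g$, and the need to know the
Lipschitz-type constants.
\item Theorem \ref{main2} stores half-spaces. In return it needs only local
uniform convexity of $f$ and a closedness property of $S$ in norm. It also allows
$g$ to be nonmonotone if $g(\cdot,w)$ is upper semicontinuous in norm.
\item Example \ref{fail} shows that the algorithm has to be changed: in this
generality the iteration of \cite{GSAO} may converge to a point outside $\Omega$.
\end{itemize}

Several ingredients are borrowed. Bregman distances built from subgradients are
used by Kiwiel \cite{Kiw}. The anchor enters the extragradient step as in Yoon and
Ryu \cite{YR}. Shifting anchors by dual variables is the idea of Dykstra-type
methods \cite{CR}, and our update of the shifts is a form of dual averaging
\cite{Nes}. Weighted means are a standard tool for iteratively regularized
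extragradient methods \cite{SY,DMSS}. Keeping all earlier half-spaces is the
shrinking projection idea of \cite{TTK}. It is known to replace demiclosedness
\cite{BCW} and monotonicity \cite{DHF} in Euclidean and Hilbert spaces,
respectively.

\section{Preliminaries}

The set $C$ need not be closed. Semicontinuity refers to the relative norm
topology of $C$. By Mazur's theorem, a convex lower semicontinuous function on $C$
is weakly sequentially lower semicontinuous on $C$. Throughout, the kernel
$f:C\to\mathbb R$ satisfies the following conditions.
\begin{enumerate}
\item[(F1)] $f$ is strictly convex, and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$
in $C$.
\item[(F2)] The set $\{x\in C: f(x)\le r\}$ is weakly compact for every
$r\in\mathbb R$.
\end{enumerate}
Growth conditions are void when $C$ is bounded. For each $\xi\in X^*$, the
sublevel sets of $f-\xi$ are bounded by (F1), hence weakly compact by (F2). So
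$f-\xi$ has exactly one minimizer on every nonempty convex set that is closed in
$C$. We put
\[
 Q\xi=\argmin_{x\in C}\{f(x)-\langle x,\xi\rangle\},\qquad
 V(y,\xi)=f(y)-f(Q\xi)-\langle y-Q\xi,\xi\rangle\ge0 .
\]
Thus $V(y,\xi)$ is the Bregman distance between $y$ and $Q\xi$, formed with the
subgradient $\xi$. For a kernel with (F1) and closed sublevel sets, (F2) is
automatic in reflexive spaces. In general it is necessary for $Q$ to be defined on
all of $X^*$, by the coercive James theorem \cite{ORG}.

For $w,t\in C$ and $\xi,\eta,\theta\in X^*$, the definition gives
\begin{gather}
 V(w,\xi)-V(t,\xi)=f(w)-f(t)-\langle w-t,\xi\rangle,\label{aff}\\
 V(w,\eta)=V(w,\theta)-V(Q\eta,\theta)+\langle w-Q\eta,\theta-\eta\rangle.
 \label{three}
\end{gather}
Note that \eqref{aff} is affine in $\xi$, and that $V(w,\eta)-V(w,\theta)$ is a
continuous affine function of $w$.

For $p\in C$ and $\varepsilon>0$, let
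\[
 \delta(p,\varepsilon)=\inf\Big\{\tfrac12f(p)+\tfrac12f(y)
 -f\big(\tfrac{p+y}2\big):\ y\in C,\ \|y-p\|=\varepsilon\Big\},
\]
where $\inf\emptyset=\infty$. We call $f$ \emph{locally uniformly convex at $p$}
if $\delta(p,\varepsilon)>0$ for all $\varepsilon>0$. We call it \emph{uniformly
convex on bounded sets} if $\inf_{p\in B}\delta(p,\varepsilon)>0$ for all
$\varepsilon>0$ and all bounded $B\subset C$.

\begin{lem}\label{mod}
If $p,y\in C$, $\xi\in X^*$ and $\|y-p\|\ge\varepsilon$, then
$\delta(p,\varepsilon)\le V(p,\xi)+V(y,\xi)$.
\end{lem}

\begin{proof}
Take $y'\in[p,y]$ with $\|y'-p\|=\varepsilon$. The function $V(\cdot,\xi)$ is
convex and nonnegative, and it differs from $f$ by an affine function. Hence
$\delta(p,\varepsilon)\le\frac12V(p,\xi)+\frac12V(y',\xi)\le V(p,\xi)+V(y,\xi)$.
\end{proof}

A bifunction $g$ is \emph{monotone} if $g(x,y)+g(y,x)\le0$ on $C\times C$, and
\emph{pseudomonotone} if $g(x,y)\ge0$ implies $g(y,x)\le0$. We use the following
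conditions.
\begin{enumerate}
\item[(A1)] For each $x\in C$, $g(x,x)=0$ and $g(x,\cdot)$ is convex and lower
semicontinuous.
\item[(A2)] There are $c_1,c_2>0$ such that, whenever $x=Q\xi$, $y=Q\eta$ and
$z\in C$,
\[
 g(x,z)-g(x,y)-g(y,z)\le c_1V(y,\xi)+c_2V(z,\eta).
\]
\item[(B)] $\varphi$ satisfies (A1), is monotone, and
$\limsup_{s\downarrow0}\varphi(x+s(z-x),y)\le\varphi(x,y)$ for all $x,y,z\in C$.
\item[(R)] Either $f$ extends to a continuous convex function on $X$, or each of
the functions $g(x,\cdot)$ and $\varphi(x,\cdot)$ does.
\end{enumerate}
By \eqref{EP}, the sets $EP(g)$ and $EP(\varphi)$ are then convex and closed in
$C$. Condition (R) serves only to make the steps of the algorithm well defined.

For a bifunction $\psi$ and $\theta\in X^*$, let $R_\psi(\theta)$ be the set of
all $\eta\in X^*$ such that
\begin{equation}\label{res}
 \langle w-Q\eta,\theta-\eta\rangle\le\psi(Q\eta,w)\qquad\text{for all }w\in C .
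\end{equation}
This is the Bregman resolvent, written in the dual variable. For a convex lower
semicontinuous $\phi:C\to\mathbb R$, the bifunction $\psi(t,w)=\phi(w)-\phi(t)$
satisfies (B), and we write $P_\phi=R_\psi$. If $\eta\in P_\phi(\theta)$, then
$Q\eta=\argmin_C\{\phi+V(\cdot,\theta)\}$ by \eqref{three}. The next proof is the
classical argument of Blum and Oettli \cite{BO}.

\begin{lem}\label{exist}
Let $\psi$ satisfy {\rm(B)}. Suppose that $f$, or else every $\psi(x,\cdot)$,
extends to a continuous convex function on $X$. Then
$R_\psi(\theta)\ne\emptyset$ for every $\theta\in X^*$.
\end{lem}

\begin{proof}
Put $k=V(\cdot,\theta)$ and $K(w)=\{t\in C:\psi(w,t)+k(t)\le k(w)\}$. The function
$\psi(w,\cdot)$ has a continuous affine minorant, so $K(w)$ lies in a sublevel set
of some $f-\xi$. Being convex and closed in $C$, the set $K(w)$ is weakly compact.
For a convex combination $t=\sum_j\mu_jw_j$ of points of $C$, convexity and
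monotonicity give
\[
 \sum_j\mu_j\big[\psi(w_j,t)+k(t)-k(w_j)\big]
 \le\sum_{j,l}\mu_j\mu_l\psi(w_j,w_l)\le0 ,
\]
so $t\in\bigcup_jK(w_j)$. By the KKM--Fan lemma \cite{Fan}, compact sets with this
covering property have a common point $t$.

Let $w\in C$, $0<s<1$ and $w_s=t+s(w-t)$. Since $t\in K(w_s)$,
\[
 0\le s\psi(w_s,w)+(1-s)\psi(w_s,t)\le s\psi(w_s,w)+(1-s)s\,[k(w)-k(t)].
\]
Dividing by $s$ and letting $s\downarrow0$ shows that $t$ minimizes
$\psi(t,\cdot)+f-\theta$ on $C$. By the Moreau--Rockafellar sum rule,
$\theta=\eta+\zeta$, where $\eta$ and $\zeta$ are subgradients at $t$, relative to
$C$, of $f$ and $\psi(t,\cdot)$. Thus $t=Q\eta$ and \eqref{res} holds.
\end{proof}

For the mapping $S$ we use two conditions.
\begin{enumerate}
\item[(S1)] A map $\tS:X^*\to X^*$ is given such that $Q\tS=SQ$ and
$V(p,\tS\xi)\le V(p,\xi)$ for all $p\in F(S)$ and $\xi\in X^*$.
\item[(S2)] If $t_k\rightharpoonup q$ in $C$ and
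$V(t_k,\xi_k)+V(t_k,\tS\xi_k)\to0$ for some $\xi_k\in X^*$, then $q\in F(S)$.
\end{enumerate}
Condition (S1) is Bregman quasi-nonexpansiveness; for differentiable $f$ one takes
$\tS=\nabla f\circ S\circ Q$. Both conditions hold if $S$ and $\tS$ are identity
maps. Let $\hat F(S)$ be the set of weak limits in $C$ of sequences $\{x_k\}$ with
$\|x_k-Sx_k\|\to0$. Following \cite{BCW}, we call $S$ \emph{fixed-point closed} if
$x_k\to p\in C$ and $Sx_k\to p$ imply $p\in F(S)$. This holds if $S$ is continuous
or if $\hat F(S)=F(S)$.

\begin{lem}\label{fix}
Assume {\rm(S1)}.
\begin{enumerate}
\item[\rm(i)] If $f$ is uniformly convex on bounded sets and $\hat F(S)=F(S)$,
then {\rm(S2)} holds.
\item[\rm(ii)] If {\rm(S2)} holds, then $F(S)$ is convex and closed in $C$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The sequence $\{t_k\}$ in (S2) is bounded. So Lemma \ref{mod} gives
$t_k-Q\xi_k\to0$ and $t_k-SQ\xi_k\to0$, whence $q\in\hat F(S)$.

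(ii) The set $K=\{w\in C:V(w,\tS\xi)\le V(w,\xi)\text{ for all }\xi\}$ is convex,
is closed in $C$, and contains $F(S)$. Let $w\in K$. The Fenchel--Moreau theorem,
applied to $f$ extended by $+\infty$, gives $\xi_k$ with $V(w,\xi_k)\to0$. Now
(S2) with $t_k=w$ gives $w\in F(S)$.
\end{proof}

We next describe the coupling. A \emph{gauge} for $f$ is a continuous, concave,
increasing and unbounded function $\omega:[0,\infty)\to[0,\infty)$ with
$\omega(0)=0$ and
\begin{equation}\label{gauge}
 \frac{f(x)}{\|x\|\,\omega(\|x\|)}\to\infty\qquad\text{as }\|x\|\to\infty
 \text{ in }C .
\end{equation}
For bounded $C$ one may take $\omega(r)=r$. A gauge always exists. Indeed, choose
$0=R_0<R_1<\cdots$ with increasing gaps such that $f(x)\ge k^2\|x\|$ for
$\|x\|\ge R_k$ and $k\ge1$, and interpolate $\omega(R_k)=k$ linearly.

On a Hilbert space, the convex function $\Psi(s)=\int_0^{\|s\|}\omega(r)\,dr$ has
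gradient $Js=\omega(\|s\|)s/\|s\|$, with $J0=0$. We have
\begin{equation}\label{J}
 \|Js-Js'\|\le2\omega(\|s-s'\|).
\end{equation}
To see this, let $r=\|s\|\ge r'=\|s'\|>0$ and $d=\|s-s'\|$; the case $s'=0$ is
clear. If $d\ge r$, the left side is at most $2\omega(r)\le2\omega(d)$. If $d<r$,
it is at most
\[
 \frac{\omega(r)}r\,d+\Big(\frac{\omega(r')}{r'}-\frac{\omega(r)}r\Big)r'
 \le\frac{\omega(r)}r\,(d+r-r')\le2\omega(d),
\]
because $\omega(r)/r$ is nonincreasing.

Fix a gauge $\omega$ and an anchor $u^*\in X^*$, and put $h=V(\cdot,u^*)$. Let $H$
be a Hilbert space with inner product $(\cdot|\cdot)$, and let $T_n:X\to H$ be
bounded linear operators. Given numbers $\alpha_n,\rho_n$ and points
$t_n^1,t_n^2,t_n^3\in C$, define $s_n,v_n,d_n\in H^3$ and the \emph{shifted
anchors} $u_n^i\in X^*$ by $s_1=0$ and
\begin{equation}\label{couple}
\begin{gathered}
 v_n=J(\rho_ns_n),\qquad u_n^i=u^*-T_n^*v_n^i,\\
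 d_n^i=T_n\Big(t_n^i-\frac{t_n^1+t_n^2+t_n^3}3\Big),\qquad
 s_{n+1}=(1-\alpha_n)s_n+\alpha_nd_n .
\end{gathered}
\end{equation}
Here $J$ acts on $H^3$, and $v_n$ depends only on points of index less than $n$.
The parameters are subject to the following conditions.
\begin{enumerate}
\item[(C1)] $\{\alpha_n\}\subset(0,1)$ is nonincreasing, $\alpha_n\to0$ and
$\sum\alpha_n=\infty$.
\item[(C2)] $0<\rho_n\to\infty$, $\alpha_n\rho_n\to0$ and
$(1-\alpha_n)\rho_{n+1}\le\rho_n$.
\item[(C3)] $\|T_n\|\le1$ and $\|T_n-T\|\to0$, where $T$ is injective on the
closed linear span of the points $t_n^i$.
\end{enumerate}
For example, $\alpha_n=1/(n+1)$ and $\rho_n=\sqrt n$ satisfy (C1) and (C2).

\begin{re}\label{T}
Condition (C3) does not restrict $X$. If $X$ injects continuously into a Hilbert
space, as every separable space does, take a fixed injection $T_n=T$ of norm at
most one.

In general, list all finite rational combinations of the symbols $t_m^i$ as
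$\sigma_1=0,\sigma_2,\dots$, allowing repetitions, so that $\sigma_k$ involves
only indices $m<k$. At step $k$ choose $e_k\in X^*$ with $\|e_k\|\le1$ and
$\langle\sigma_k,e_k\rangle=\|\sigma_k\|$. Put
\[
 T_nx=(2^{-1}\langle x,e_1\rangle,\dots,2^{-n}\langle x,e_n\rangle,0,0,\dots)
 \in\ell^2 .
\]
If $x\ne0$ lies in the closed span, then $\|x-\sigma_k\|<\|x\|/2$ for some $k$, so
$\langle x,e_k\rangle>0$. Hence (C3) holds. This choice requires storing the
earlier points, which a fixed $T$ does not.
\end{re}

By \eqref{aff}, for $w\in C$,
\begin{equation}\label{G}
 G_n^i(w):=V(w,u_n^i)-V(t_n^i,u_n^i)
 =h(w)-h(t_n^i)+\big(v_n^i\,\big|\,T_n(w-t_n^i)\big).
\end{equation}
Let $A_n=\prod_{k=1}^n(1-\alpha_k)^{-1}$, $A_0=1$ and
$a_n=\alpha_nA_n=A_n-A_{n-1}$. For a fixed index $n_0$ and scalars or vectors
$b_n$, write
\[
 M_N[b_n]=\sum_{n=n_0}^Na_nb_n\Big/\sum_{n=n_0}^Na_n .
\]
By (C1), $A_n\to\infty$, so finitely many terms contribute $o(1)$ to these means.
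In particular,
\begin{equation}\label{mean}
 b_n\ge0,\quad\sup_NM_N[b_n]<\infty,\quad\epsilon_n\to0
 \quad\Longrightarrow\quad M_N[\epsilon_nb_n]\to0 .
\end{equation}
The following lemma is the main tool of the paper.

\begin{lem}\label{key}
Assume \eqref{couple} and {\rm(C1)--(C3)}. Let $p\in C$ and $E_n,r_n\ge0$ satisfy
\begin{equation}\label{hyp}
 E_{n+1}\le(1-\alpha_n)(E_n-r_n)+\alpha_n\sum_{i=1}^3G_n^i(p)\qquad(n\ge n_0).
\end{equation}
Then the following hold.
\begin{enumerate}
\item[\rm(i)] The means $M_N[h(t_n^i)]$ are bounded, and $M_N[r_n]\to0$.
\item[\rm(ii)] Every sequence of indices $N\to\infty$ has a subsequence along
which the three means $M_N[t_n^i]$ converge weakly to the same point of $C$. Let
$\mathcal W$ be the set of these limits.
\item[\rm(iii)] Let $w\in C$ and $i\in\{1,2,3\}$. If $e_n\ge0$ and
$e_{n+1}\le(1-\alpha_n)e_n+\alpha_nG_n^i(w)+b_n$ for $n\ge n_0$, then
$\liminf_NM_N[b_n]\ge0$.
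\item[\rm(iv)] If $h(q)\ge h(p)$ for all $q\in\mathcal W$, then $E_n\to0$ and
$r_n\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\Phi_n=\sum_ih(t_n^i)$. The components of $d_n$ sum to zero, hence so do
those of $s_n$ and $v_n$. Therefore
\begin{equation}\label{sumG}
 \sum_iG_n^i(p)=3h(p)-\Phi_n-(v_n|d_n).
\end{equation}
Let $W_n=\Psi(\rho_ns_n)/\rho_n$, $\rho_n'=\rho_n/(1-\alpha_n)$ and
$\kappa_n=\alpha_n\rho_n'$. Then $\rho_n'\ge\rho_{n+1}$ and $\kappa_n\to0$. Since
$\Psi$ is convex and $\Psi(0)=0$, the quotient $\Psi(\rho s)/\rho$ is
nondecreasing in $\rho$. With the gradient inequality and \eqref{J}, this gives
\begin{align*}
 W_{n+1}&\le\frac1{\rho_n'}\Psi(\rho_ns_n+\kappa_nd_n)
 \le(1-\alpha_n)W_n+\alpha_n\big(J(\rho_ns_n+\kappa_nd_n)\,\big|\,d_n\big)\\
 &\le(1-\alpha_n)W_n+\alpha_n(v_n|d_n)
 +2\alpha_n\|d_n\|\,\omega(\kappa_n\|d_n\|).
\end{align*}
The vector $d_n$ is an orthogonal projection of $(T_nt_n^i)_{i=1}^3$, so
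$\|d_n\|\le2\max_i\|t_n^i\|$. Hence the last term is at most
$\alpha_n\epsilon_n(1+\Phi_n)$, where
\[
 \epsilon_n=\sup_{x\in C}\frac{4\|x\|\,\omega(2\kappa_n\|x\|)}{1+h(x)} .
\]
Relation \eqref{gauge} also holds with $h$ in place of $f$. So $\epsilon_n$ is
finite, and the quotient is small for large $\|x\|$, uniformly in $n$. On bounded
sets the quotient tends to $0$ uniformly as $n\to\infty$. Thus $\epsilon_n\to0$.

Put $L_n=E_n+W_n$. By \eqref{hyp} and \eqref{sumG}, the terms $(v_n|d_n)$ cancel
and
\begin{equation}\label{L}
 L_{n+1}\le(1-\alpha_n)(L_n-r_n)
 +\alpha_n\big[3h(p)+\epsilon_n-(1-\epsilon_n)\Phi_n\big].
\end{equation}
Multiply by $A_n$, sum from $n_0$ to $N$, and divide by
$\sum_{n=n_0}^Na_n\le A_N$. We get
\[
 L_{N+1}+M_N[(1-\epsilon_n)\Phi_n]
 +M_N\Big[\frac{1-\alpha_n}{\alpha_n}\,r_n\Big]\le3h(p)+o(1).
\]
Since $\epsilon_n\le\frac12$ for large $n$, the quantities $L_N$, $M_N[\Phi_n]$
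and the last mean are bounded. Now \eqref{mean} gives (i), and also
\begin{equation}\label{limsup}
 \limsup_{N\to\infty}\big(L_{N+1}+M_N[\Phi_n]\big)\le3h(p).
\end{equation}
By (F1), the means $M_N[\|t_n^i\|]$ are bounded as well.

(ii) We have $\frac12\|s_n\|\,\omega(\frac12\rho_n\|s_n\|)\le W_n\le L_n$. Since
$\rho_n\to\infty$ and $\omega$ is unbounded, $s_n\to0$. Summing
$A_ns_{n+1}-A_{n-1}s_n=a_nd_n$ gives $M_N[d_n]\to0$. By (C3) and \eqref{mean},
\[
 T\big(M_N[t_n^i]-M_N[t_n^j]\big)\to0\qquad\text{for all }i,j .
\]
By (i) and convexity, the means $M_N[t_n^i]$ lie in a sublevel set of $h$. The
Eberlein--\v Smulian theorem gives weak limits in $C$ along a subsequence. These
limits lie in the closed span of the $t_n^i$ and have the same image under $T$, so
they coincide.

(iii) For large $n$ we have
$\alpha_n\|v_n\|\le\alpha_n\omega(\rho_n)\le\alpha_n\rho_n\omega(1)$, which tends
to $0$. By \eqref{G},
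\[
 \alpha_nG_n^i(w)\le\alpha_nh(w)+\alpha_n\|v_n\|\,(\|w\|+\|t_n^i\|),
\]
so \eqref{mean} gives $\limsup_NM_N[\alpha_nG_n^i(w)]\le0$. Multiplying the
assumed inequality by $a_n$ yields
\[
 a_nb_n\ge\alpha_n(A_ne_{n+1}-A_{n-1}e_n)-a_n\alpha_nG_n^i(w).
\]
Since $\{\alpha_n\}$ is nonincreasing and $e_n\ge0$, summation by parts gives
\[
 \sum_{n=n_0}^N\alpha_n(A_ne_{n+1}-A_{n-1}e_n)\ge-\alpha_{n_0}A_{n_0-1}e_{n_0}.
\]
This proves (iii).

(iv) Along a subsequence as in (ii), with limit $q$, convexity and weak lower
semicontinuity give $\liminf M_N[\Phi_n]\ge3h(q)\ge3h(p)$. By \eqref{limsup},
$L_{N+1}\to0$ along it. Every sequence of indices has such a subsequence, so
$L_n\to0$. Hence $E_n\to0$, and \eqref{L} gives $r_n\to0$.
\end{proof}

\section{Main results}

\begin{thm}\label{main}
Let $C$ be a nonempty convex subset of a real Banach space $X$. Assume
{\rm(F1)}, {\rm(F2)}, {\rm(A1)}, {\rm(A2)}, {\rm(B)}, {\rm(R)}, {\rm(S1)} and
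$\Omega\ne\emptyset$. Suppose also that $g$ is monotone and that {\rm(S2)} holds.
Choose $u^*,\xi_1^1,\xi_1^2,\xi_1^3\in X^*$ and $\lambda_1>0$. With the anchors
$u_n^i$ of \eqref{couple} and parameters satisfying {\rm(C1)--(C3)}, define
\begin{equation}\label{alg}
\left\{
\begin{aligned}
 &x_n=Q\xi_n^1,\qquad
  \theta_n^i=\alpha_nu_n^i+(1-\alpha_n)\xi_n^i\quad(i=1,2),\\
 &\eta_n\in P_{\lambda_ng(x_n,\cdot)}(\theta_n^1),\qquad t_n^1=y_n=Q\eta_n,\\
 &\xi_{n+1}^1\in P_{\lambda_ng(y_n,\cdot)}(\theta_n^1),\\
 &\xi_{n+1}^2\in R_\varphi(\theta_n^2),\qquad t_n^2=Q\xi_{n+1}^2,\\
 &\xi_{n+1}^3=\alpha_nu_n^3+\tfrac{1-\alpha_n}2(\xi_n^3+\tS\xi_n^3),\qquad
  t_n^3=Q\xi_{n+1}^3 .
\end{aligned}
\right.
\end{equation}
Let $\Delta_n=g(x_n,x_{n+1})-g(x_n,y_n)-g(y_n,x_{n+1})$. Put
$\lambda_{n+1}=\lambda_n$ if
\begin{equation}\label{test}
 \lambda_n\Delta_n\le\tfrac{1-\alpha_n}2V(y_n,\xi_n^1)+V(x_{n+1},\eta_n),
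\end{equation}
and $\lambda_{n+1}=\lambda_n/2$ otherwise. Then the Bregman projection
$\hat u=\argmin_\Omega V(\cdot,u^*)$ exists and is unique, and
\[
 V(\hat u,\xi_n^i)\to0\qquad(i=1,2,3).
\]
If $f$ is locally uniformly convex at $\hat u$, then $\|x_n-\hat u\|\to0$.
\end{thm}

\begin{proof}
The iteration is well defined by Lemma \ref{exist}. By Lemma \ref{fix}(ii),
$\Omega$ is convex and closed in $C$, so $\hat u$ exists and is unique. By (A2),
the test \eqref{test} holds whenever
$\lambda_n\le\min\{(1-\alpha_1)/(2c_1),1/c_2\}$, so it fails only finitely often.
Choose $n_0$ such that \eqref{test} holds and $\lambda_n=\lambda$ for all
$n\ge n_0$.

\emph{Step 1: estimates for one iteration.} Let $w\in C$ and
$E_n^i(w)=V(w,\xi_n^i)$. By \eqref{res}, for every $n\ge1$,
\begin{equation}\label{ell}
 \ell_n(w):=\lambda_ng(y_n,x_{n+1})
 +\langle w-x_{n+1},\theta_n^1-\xi_{n+1}^1\rangle\le\lambda_ng(y_n,w).
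\end{equation}
Now let $n\ge n_0$. From \eqref{three} and \eqref{res},
\begin{align*}
 E_{n+1}^1(w)&=V(w,\theta_n^1)-V(x_{n+1},\theta_n^1)+\ell_n(w)
 -\lambda g(y_n,x_{n+1}),\\
 V(x_{n+1},\eta_n)&\le V(x_{n+1},\theta_n^1)-V(y_n,\theta_n^1)
 +\lambda\big[g(x_n,x_{n+1})-g(x_n,y_n)\big].
\end{align*}
Adding these gives
\[
 E_{n+1}^1(w)\le V(w,\theta_n^1)-V(y_n,\theta_n^1)+\ell_n(w)
 +\lambda\Delta_n-V(x_{n+1},\eta_n).
\]
Since \eqref{aff} is affine in $\xi$,
\[
 V(w,\theta_n^1)-V(y_n,\theta_n^1)
 =\alpha_nG_n^1(w)+(1-\alpha_n)\big[E_n^1(w)-V(y_n,\xi_n^1)\big].
\]
Put $r_n^1=\frac12V(y_n,\xi_n^1)$. Using \eqref{test}, we obtain
\begin{equation}\label{b1}
 E_{n+1}^1(w)\le(1-\alpha_n)\big[E_n^1(w)-r_n^1\big]+\alpha_nG_n^1(w)+\ell_n(w).
\end{equation}
Next, \eqref{three} and \eqref{res} give
$E_{n+1}^2(w)\le V(w,\theta_n^2)-V(t_n^2,\theta_n^2)+\varphi(t_n^2,w)$. By
\eqref{aff},
\begin{equation}\label{b2}
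 E_{n+1}^2(w)\le(1-\alpha_n)E_n^2(w)+\alpha_nG_n^2(w)+\varphi(t_n^2,w).
\end{equation}
Finally, put $r_n^3=\frac12[V(t_n^3,\xi_n^3)+V(t_n^3,\tS\xi_n^3)]$. We have
$E_{n+1}^3(w)=V(w,\xi_{n+1}^3)-V(t_n^3,\xi_{n+1}^3)$. So \eqref{aff} and (S1) give
\begin{equation}\label{b3}
 E_{n+1}^3(w)\le(1-\alpha_n)\big[E_n^3(w)-r_n^3\big]+\alpha_nG_n^3(w)
 \qquad(w\in F(S)).
\end{equation}
By \eqref{EP} and \eqref{ell}, $\ell_n(\hat u)\le0$ and
$\varphi(t_n^2,\hat u)\le0$. Adding \eqref{b1}--\eqref{b3} therefore gives
\eqref{hyp} with
\[
 p=\hat u,\qquad E_n=\sum_iE_n^i(\hat u),\qquad r_n=r_n^1+r_n^3 .
\]
Thus Lemma \ref{key} applies. Fix $q\in\mathcal W$.

\emph{Step 2: $q\in EP(g)\cap EP(\varphi)$.} Let $w\in C$. By \eqref{ell} and
monotonicity, $\ell_n(w)\le-\lambda g(w,y_n)$. Hence convexity, \eqref{b1} and
Lemma \ref{key}(iii) give
\[
 \limsup_Ng\big(w,M_N[y_n]\big)\le\limsup_NM_N[g(w,y_n)]\le0 .
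\]
By weak lower semicontinuity, $g(w,q)\le0$. So $q\in EP(g)$. The same argument
with \eqref{b2} and the points $t_n^2$ gives $q\in EP(\varphi)$.

\emph{Step 3: $q\in F(S)$.} Suppose not. Since $q\in C$ and $F(S)$ is convex and
closed in $C$, there is a continuous affine function $e$ on $X$ with $e<0$ on
$F(S)$ and $e(q)>0$. Let $\kappa>0$. By (F1), there is $R>0$ such that
$e(x)\le\kappa h(x)$ whenever $h(x)>R$.

There is also $\tau>0$ such that $r_n^3\ge\tau$ whenever $h(t_n^3)\le R$ and
$e(t_n^3)\ge0$. Otherwise we could choose such indices $n_k$, not necessarily
distinct, with $r_{n_k}^3\to0$ and $\{t_{n_k}^3\}$ weakly convergent in $C$. By
(S2), the limit would be a fixed point at which $e\ge0$.

With $K=\sup\{|e(x)|:h(x)\le R\}$, it follows that
\[
 e(t_n^3)\le\kappa h(t_n^3)+\frac K\tau\,r_n^3\qquad(n\ge n_0).
\]
Taking means and using Lemma \ref{key}(i) gives
$e(q)\le\kappa\sup_NM_N[h(t_n^3)]$. Since $\kappa$ is arbitrary, this contradicts
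$e(q)>0$.

\emph{Step 4: conclusion.} We have shown that $\mathcal W\subset\Omega$, so
$h\ge h(\hat u)$ on $\mathcal W$. Lemma \ref{key}(iv) gives $E_n\to0$. The last
assertion follows from Lemma \ref{mod}, because $V(x_n,\xi_n^1)=0$.
\end{proof}

By Lemma \ref{fix}(i), both (S2) and the local uniform convexity follow from the
assumptions of \cite{GSAO}. We now dispense with (S2) and with the monotonicity of
$g$.

\begin{thm}\label{main2}
Let $C$ be a nonempty convex subset of a real Banach space $X$. Assume
{\rm(F1)}, {\rm(F2)}, {\rm(A1)}, {\rm(A2)}, {\rm(B)}, {\rm(R)}, {\rm(S1)} and
$\Omega\ne\emptyset$. Let $f$ be locally uniformly convex at each point of $C$,
and let $S$ be fixed-point closed. In the algorithm of Theorem \ref{main}, put
$C_1=C$ and replace the last line of \eqref{alg} by
\begin{equation}\label{alg2}
\left\{
\begin{aligned}
 &t_n^3=\argmin\{V(w,u_n^3):w\in C_n\},\\
 &C_{n+1}=\{w\in C_n:\ \ell_n(w)\le0,\ \ V(w,\tS\xi_n^1)\le V(w,\xi_n^1)\},
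\end{aligned}
\right.
\end{equation}
where $\ell_n$ is defined in \eqref{ell}. Then $\{x_n\}$ converges in norm to a
point $p\in F(S)\cap EP(\varphi)$, and the following hold.
\begin{enumerate}
\item[\rm(i)] If $g$ is monotone, then $p=\argmin_\Omega V(\cdot,u^*)$.
\item[\rm(ii)] If $g(\cdot,w)$ is upper semicontinuous in norm for each $w\in C$,
then $g(p,w)\ge0$ for all $w\in C$. If $g$ is also pseudomonotone, then
$p=\argmin_\Omega V(\cdot,u^*)$.
\end{enumerate}
\end{thm}

\begin{proof}
Each $C_n$ is cut out of $C$ by finitely many continuous affine inequalities. It
contains $\Omega$, by \eqref{ell} and (S1). So $t_n^3$ is well defined. Let $p$ be
the unique minimizer of $h$ on the set
\[
 \Omega'=EP(\varphi)\cap\bigcap_nC_n\supset\Omega ,
\]
which is convex and closed in $C$. The choice of $n_0$ and the estimates
\eqref{b1} and \eqref{b2} used neither (S2) nor the monotonicity of $g$. We have
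$\ell_n(p)\le0$ and $\varphi(t_n^2,p)\le0$. Also $G_n^3(p)\ge0$, because
$p\in C_n$. Hence \eqref{hyp} holds with $E_n=E_n^1(p)+E_n^2(p)$ and $r_n=r_n^1$.

Let $q\in\mathcal W$. As in Step 2 above, $q\in EP(\varphi)$. Each of the affine
inequalities in \eqref{alg2} is satisfied by all but finitely many of the points
$t_n^3$, and hence by $q$. Thus $\mathcal W\subset\Omega'$, and Lemma
\ref{key}(iv) gives
\[
 V(p,\tS\xi_n^1)\le V(p,\xi_n^1)\to0,\qquad V(y_n,\xi_n^1)\to0 .
\]
By Lemma \ref{mod}, the sequences $\{x_n\}$, $\{y_n\}$ and
$\{Sx_n\}=\{Q\tS\xi_n^1\}$ all converge to $p$ in norm. Therefore $p\in F(S)$ and
$\mathcal W=\{p\}$.

If $g$ is monotone, Step 2 above gives $p\in EP(g)$. If $g(\cdot,w)$ is upper
semicontinuous, then \eqref{ell}, \eqref{b1} and Lemma \ref{key}(iii) give
\[
 0\le\liminf_NM_N[g(y_n,w)]\le\limsup_ng(y_n,w)\le g(p,w).
\]
For pseudomonotone $g$, this again implies $p\in EP(g)$. Whenever $p\in EP(g)$, we
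have $p\in\Omega\subset\Omega'$, so $p$ is the unique minimizer of $h$ on
$\Omega$.
\end{proof}

\section{Applications and examples}

We first specialize to differentiable kernels on reflexive spaces, where
$D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle$.

\begin{thm}\label{refl}
Let $X$ be reflexive and let $C\subset X$ be closed and convex. Let
$f:X\to\mathbb R$ be convex, continuous, strongly coercive, G\^ateaux
differentiable and locally uniformly convex at every point. Suppose that $g$
satisfies {\rm(A1)} and, for some $c_1,c_2>0$,
\[
 g(x,z)-g(x,y)-g(y,z)\le c_1D_f(y,x)+c_2D_f(z,y)\qquad(x,y,z\in C).
\]
Suppose that $\varphi$ satisfies {\rm(B)}, that $D_f(p,Sx)\le D_f(p,x)$ for
$p\in F(S)$ and $x\in C$, and that $\Omega\ne\emptyset$. Let $u\in X$,
$u^*=\nabla f(u)$ and $\tS=\nabla f\circ S\circ Q$. Then $\{x_n\}$ converges in
norm to $\argmin_\Omega D_f(\cdot,u)$ in each of the following cases.
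\begin{enumerate}
\item[\rm(i)] The algorithm of Theorem \ref{main} is used, $f$ is totally convex
on bounded sets, $g$ is monotone, and $\hat F(S)=F(S)$.
\item[\rm(ii)] The algorithm of Theorem \ref{main2} is used, $S$ is fixed-point
closed, and $g$ is either monotone, or pseudomonotone and upper semicontinuous in
its first variable.
\end{enumerate}
\end{thm}

\begin{proof}
The restriction of $f$ to $C$ satisfies (F1), (F2) and (R), and
$h-D_f(\cdot,u)$ is constant on $C$. For $x\in C$ we have $Q\nabla f(x)=x$ and
$V(y,\nabla f(x))=D_f(y,x)$. For any $\xi$, the optimality condition for $Q\xi$
gives
\[
 V(y,\xi)-D_f(y,Q\xi)=\langle y-Q\xi,\nabla f(Q\xi)-\xi\rangle\ge0
 \qquad(y\in C).
\]
These facts yield (A2) and (S1). So (ii) follows from Theorem \ref{main2}.

With $m=(p+y)/2$, we have
\begin{equation}\label{mid}
 \tfrac12f(p)+\tfrac12f(y)-f(m)=\tfrac12D_f(p,m)+\tfrac12D_f(y,m).
\end{equation}
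Total convexity on bounded sets means that $D_f(y,m)$ is bounded away from zero
when $m$ stays bounded and $\|y-m\|$ is a fixed positive number. By \eqref{mid},
it implies uniform convexity on bounded sets. So (i) follows from Lemma
\ref{fix}(i) and Theorem \ref{main}.
\end{proof}

The fixed points of the resolvent of $\varphi$ are the points of $EP(\varphi)$
\cite{BO,RS}. Hence the data of \cite[Theorem 3.1]{GSAO} satisfy the assumptions
of both (i) and (ii), and the limit is the same. By \eqref{mid}, the kernel of
\cite{GSAO}, restricted to the unit ball, is uniformly convex and continuous at
the origin. This forces $X$ to be superreflexive \cite{BGHV}. In contrast, every
reflexive space has an equivalent smooth and locally uniformly convex norm
\cite{DGZ}, and its square is a kernel for (ii).

In the next application the space is not reflexive and the domain of the kernel
has empty interior. Write $\KL(y\|x)=\int_0^1y\log(y/x)$.

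\begin{thm}\label{ent}
Let $X=L^1[0,1]$ and $f(x)=\int_0^1x\log x$, and let $C$ be the set of probability
densities with $f(x)<\infty$. Let $B:C\to L^\infty[0,1]$ be monotone and
Lipschitz, $g(x,y)=\langle y-x,Bx\rangle$ and $\varphi=0$. Let $S$ be a positive,
integral-preserving linear operator on $X$ with $\log S1\in L^\infty$, and assume
$\Omega\ne\emptyset$. Run the algorithm of Theorem \ref{main} with
\[
 u^*=0,\quad\omega(r)=r,\quad\tS\xi=\log SQ\xi,\quad H=L^2[0,1],\quad
 (T_nx)(\tau)=\int_0^\tau x .
\]
Then $\KL(\hat u\|x_n)\to0$ and $\|x_n-\hat u\|_1\to0$, where
$\hat u=\argmin_\Omega f$.
\end{thm}

\begin{proof}
Conditions (F1), (A1), (B), (R) and (C3) are clear. The sublevel sets of $f$ are
convex, closed and uniformly integrable, so (F2) follows from the Dunford--Pettis
theorem. We have $Q\xi=e^\xi/\int e^\xi$ and $V(y,\xi)=\KL(y\|Q\xi)$.

Pinsker's inequality $\KL(y\|x)\ge\frac12\|y-x\|_1^2$ gives (A2), with $c_1=c_2$ a
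Lipschitz constant of $B$. Since \eqref{mid} holds with $\KL$ in place of $D_f$,
it also gives $\delta(p,\varepsilon)\ge\varepsilon^2/8$.

The data processing inequality states that $\KL(Sy\|Sx)\le\KL(y\|x)$. It gives
$f(Sy)\le f(y)+\|\log S1\|_\infty$, so $S(C)\subset C$. The function $SQ\xi$ lies
between two positive multiples of $S1$, so $\tS\xi\in L^\infty$, and the same
inequality gives (S1). Since $S$ is bounded and linear, $\hat F(S)=F(S)$. Now
apply Lemma \ref{fix}(i) and Theorem \ref{main}.
\end{proof}

All steps are explicit here, because
$\theta-\lambda Bx\in P_{\lambda g(x,\cdot)}(\theta)$ and $\theta\in R_0(\theta)$.
The limit $\hat u$ may be unbounded, or may vanish on a set of positive measure.
In either case $f$ has no subgradient at $\hat u$.

\begin{ex}\label{fail}
We show that Theorem \ref{main} is false for the iteration of \cite{GSAO}. Let
$C=[0,1]^2\subset\mathbb R^2$, write $x=(x',x'')$, and take the Fermi--Dirac
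entropy
\[
 f(x)=\chi(x')+\chi(x''),\qquad\chi(\tau)=\tau\log\tau+(1-\tau)\log(1-\tau).
\]
Let $S$ be the identity, $Bx=(x'',-x')$, and
\[
 g(x,y)=\langle y-x,Bx\rangle=x''y'-x'y'',\qquad\varphi(x,y)=12(y''-x'').
\]
Both bifunctions are monotone. Since $D_f(y,x)\ge2\|y-x\|_2^2$, condition (A2)
holds with $c_1=c_2=\frac14$. We have $EP(g)=\{x'=0\}$ and
$EP(\varphi)=\{x''=0\}$, so $\Omega=\{(0,0)\}$. All hypotheses of Theorem
\ref{main} hold, and \eqref{alg} converges to $(0,0)$.

For these data the resolvent $\mathrm{Res}$ of $\varphi$ satisfies
$\nabla f(\mathrm{Res}\,x)=\nabla f(x)-(0,12)$. The iteration of
\cite[Theorem 3.1]{GSAO}, in its own notation, becomes
\begin{align*}
 \nabla f(y_n)&=\nabla f(x_n)-\lambda_nBx_n,\qquad
 \nabla f(z_n)=\nabla f(x_n)-\lambda_nBy_n,\\
 \nabla f(v_n)&=\delta_n\nabla f(\mathrm{Res}\,x_n)
 +(1-\delta_n)\nabla f(\mathrm{Res}\,z_n),\\
 \nabla f(w_n)&=\gamma_{n,1}\nabla f(v_n)+(1-\gamma_{n,1})\nabla f(z_n),\\
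 \nabla f(x_{n+1})&=\alpha_{n,1}\nabla f(u)+\alpha_{n,2}\nabla f(x_n)
 +\alpha_{n,3}\nabla f(\mathrm{Res}\,w_n)+\alpha_{n,4}\nabla f(w_n).
\end{align*}
Take $x_1=u=(\frac12,\frac12)$, so that $\nabla f(u)=0$, and the admissible
parameters
\[
 \lambda_n=1,\quad\delta_n=\tfrac12,\quad\gamma_{n,i}=\tfrac13,\quad
 \alpha_{n,1}=\tfrac1{n+1},\quad
 \alpha_{n,2}=\alpha_{n,3}=\alpha_{n,4}=\tfrac n{3(n+1)} .
\]
Then
\[
 \nabla f(x_{n+1})=\tfrac n{n+1}\nabla f(x_n)-\mu_nBy_n-(0,\nu_n),
 \qquad0\le\mu_n\le1,\quad\nu_n\ge12\alpha_{n,3}\ge2 .
\]
Write $\nabla f(x_n)=(\zeta_n',\zeta_n'')$. We get
$\zeta_{n+1}''\le\frac n{n+1}\zeta_n''-1$, so $\zeta_n''\le-(n-1)/2$ by induction.
Hence $y_n''\le e^{\zeta_n''+1}\le e^{(3-n)/2}$, and
\[
 |(n+1)\zeta_{n+1}'-n\zeta_n'|\le(n+1)e^{(3-n)/2}.
\]
The right side is summable, so $\zeta_n'\to0$. Therefore
$x_n\to(\frac12,0)\notin EP(g)$.

Here the resolvent drives the common iterate to the boundary so fast that $g$
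ceases to act on it. In \eqref{alg}, each problem affects the others only through
the terms $\alpha_nT_n^*v_n^i$, which tend to zero.
\end{ex}

\end{document}
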